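\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\divergence}{div}

\title{A direct approach to the consistency of spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{spectral clustering, graph Laplacian, Dirichlet energy,
kernel regression, discrete to continuum limit}

\begin{document}

\begin{abstract}
This paper gives a short proof of the theorem of Garc\'ia Trillos and
Slep\v{c}ev on the convergence of the eigenvalues, eigenvectors,
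eigenprojections and spectral clusters of graph Laplacians built on random
samples of a Lipschitz domain. We extend a function on the sample by a kernel
average and bound the gradient of the extension pointwise by the
Cauchy--Schwarz inequality. This one bound gives both compactness up to the
boundary and the sharp lower bound for the energy. The proof needs no matching
estimate, no partition of the domain and no compactness theorem for nonlocal
functionals. It applies whenever $n\eps_n^d/\log n\to\infty$, does not require
a continuous density, and extends to the normalized Laplacians.
\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering divides a data set into groups by embedding it with the
first few eigenvectors of a graph Laplacian and applying $k$-means to the
image. When the data are sampled from a fixed distribution, one wants the
groups to stabilize as the sample grows. Von Luxburg, Belkin and Bousquet
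\cite{vLBB} studied this question for a fixed connectivity radius, and Belkin
and Niyogi \cite{BN} proved spectral convergence for a radius that shrinks at an
unspecified rate. Garc\'ia Trillos and Slep\v{c}ev \cite[Theorem 1.2]{GS} proved
convergence of the spectrum and of the clusters for essentially every radius
above the connectivity threshold. Their theorem allows any bounded Lipschitz
domain, and kernels that are discontinuous or have unbounded support.

Their proof, like its later refinements, reaches the continuum in two stages.
A transport map first turns the graph energy into a nonlocal integral, and that
integral is then compared with the Dirichlet energy. Here we prove the whole
theorem in one stage, by passing from the graph directly to $H^1$. We first
describe the setting and the results. Earlier proofs, and the ideas we take from
them, are discussed in Subsection \ref{sec:discussion}.

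\subsection{Spectral clustering of a random sample}\label{sec:discrete}

Let $d\ge2$ and let $D\subset\R^d$ be a bounded, connected, open set with
Lipschitz boundary. Let $\nu=\rho\,dx$ be a probability measure on $D$, where
$\rho$ is Borel and $0<m\le\rho\le M$. We put $\rho=0$ outside $D$. The points
$x_1,x_2,\dots$ are independent with law $\nu$, and
$\nu_n=\frac1n\sum_{i\le n}\delta_{x_i}$. We write $\langle\cdot,\cdot\rangle_\mu$
and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$.

The kernel is $\eta(z)=\bm\eta(|z|)$, where $\bm\eta:[0,\infty)\to[0,\infty)$
satisfies the hypotheses of \cite{GS}:
\begin{itemize}
\item[(K1)] $\bm\eta$ is positive and continuous at $0$;
\item[(K2)] $\bm\eta$ is non-increasing;
\item[(K3)] $\int_0^\infty\bm\eta(t)\,t^{d+1}dt<\infty$.
\end{itemize}
The constants $\sigma_\eta=\int\eta(z)z_1^2\,dz$ and $\beta_\eta=\int\eta(z)\,dz$
are then positive and finite. The length scales $\eps=\eps_n>0$ satisfy
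\begin{equation}\label{eq:eps}
\eps_n\to0,\qquad \frac{n\eps_n^d}{\log n}\to\infty .
\end{equation}
Set $W_{ij}=\eps^{-d}\eta((x_i-x_j)/\eps)$ for $i,j\le n$, and let $\mathcal D$ be
the diagonal matrix with entries $\mathcal D_{ii}=\sum_jW_{ij}$. The unnormalized
graph Laplacian $\mathcal L_n=\mathcal D-W$ has eigenvalues
$\lambda^{(n)}_1\le\dots\le\lambda^{(n)}_n$, and its rescaled energy is
\begin{equation}\label{eq:Gn}
G_n(u)=\frac1{n^2\eps^2}\sum_{i,j}W_{ij}\big(u(x_i)-u(x_j)\big)^2
=\frac{2}{n\eps^2}\langle\mathcal L_nu,u\rangle_{\nu_n}.
\end{equation}

A \emph{spectral clustering of $\nu_n$} is obtained as follows. Choose
$L^2(\nu_n)$-orthonormal eigenvectors $u^n_1,\dots,u^n_k$ for
$\lambda^{(n)}_1,\dots,\lambda^{(n)}_k$, and let $U_n=(u^n_1,\dots,u^n_k)$. Choose
centers $\z=(z_1,\dots,z_k)\in(\R^k)^k$ that minimize
$\int\dist(U_n,\z)^2d\nu_n$. Assign each $x_j$ to a center nearest to $U_n(x_j)$.
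The cluster $A^n_i$ consists of the points assigned to $z_i$. The results below
hold however these choices are made.

\subsection{The continuum setting}

The limiting operator is $\mathcal Lu=-\rho^{-1}\divergence(\rho^2\nabla u)$ with
Neumann boundary conditions. More precisely, it is the self-adjoint operator in
$L^2(\nu)$ associated with the form
\[
G(u)=\int_D|\nabla u|^2\rho^2\,dx,\qquad u\in H^1(D).
\]
Its eigenvalues, counted with multiplicity, are
$0=\lambda_1<\lambda_2\le\cdots$. A \emph{spectral clustering of $\nu$} is defined
by the same procedure as above, using $\nu$ and orthonormal eigenfunctions of
$\mathcal L$.

For an eigenvalue $\lambda$ of $\mathcal L$ let $I_\lambda=\{j:\lambda_j=\lambda\}$,
and let $\Proj_\lambda$ be the orthogonal projection of $L^2(\nu)$ onto the
eigenspace of $\lambda$. Let $\Proj^{(n)}_\lambda$ be the orthogonal projection of
$L^2(\nu_n)$ onto the span of all eigenvectors of $\mathcal L_n$ with eigenvalues
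$\lambda^{(n)}_j$, $j\in I_\lambda$.

\subsection{Comparing discrete and continuum functions}

Following \cite{GStv}, we say that $u_n\in L^2(\nu_n)$ converges to
$u\in L^2(\nu)$ \emph{in $TL^2$} if
\[
\inf_\pi\iint_{D\times D}\big(|x-y|^2+|u_n(x)-u(y)|^2\big)\,d\pi(x,y)\longrightarrow0,
\]
where $\pi$ ranges over the couplings of $\nu_n$ and $\nu$.

\subsection{Convergence of spectra and clusters: the unnormalized case}

\begin{theorem}[Unnormalized graph Laplacians]\label{thm:main}
In the setting of Subsection \ref{sec:discrete}, the following statements hold
with probability one for all $k\in\N$.
\begin{enumerate}
\item[1.] Eigenvalues: $2\lambda^{(n)}_k/(n\eps_n^2)\to\sigma_\eta\lambda_k$.
\item[2.] Eigenvectors: if $u^n_k$ is an eigenvector of $\mathcal L_n$ for
$\lambda^{(n)}_k$ and $\|u^n_k\|_{\nu_n}=1$, then $(u^n_k)_n$ is precompact in $TL^2$.
Each subsequential limit is an eigenfunction of $\mathcal L$ for $\lambda_k$, of
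norm one in $L^2(\nu)$.
\item[3.] Eigenprojections: if $v_n\to v$ in $TL^2$ along a subsequence, then
$\Proj^{(n)}_\lambda v_n\to\Proj_\lambda v$ in $TL^2$ along that subsequence, for
every eigenvalue $\lambda$ of $\mathcal L$.
\item[4.] Clusters: if $(A^n_1,\dots,A^n_k)$ are spectral clusterings of $\nu_n$,
then the sequence $(\nu_n|_{A^n_1},\dots,\nu_n|_{A^n_k})$ is precompact for weak
convergence of measures. Each subsequential limit equals
$(\nu|_{A_1},\dots,\nu|_{A_k})$ for a spectral clustering $(A_1,\dots,A_k)$ of $\nu$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 1.2]{GS}, which assumes in addition that $\rho$ is
continuous and, when $d=2$, that $n\eps_n^2/(\log n)^{3/2}\to\infty$. We deduce it
from two facts about the energies.

\begin{theorem}[Dirichlet energies]\label{thm:energy}
In the same setting, the following statements hold with probability one.
\begin{enumerate}
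\item[(i)] $G_n(\varphi)\to\sigma_\eta G(\varphi)$ for every polynomial $\varphi$.
\item[(ii)] Suppose that, along a subsequence, $\|u_n\|_{\nu_n}$ is bounded and
$\limsup G_n(u_n)\le E<\infty$. Then a further subsequence converges in $TL^2$ to
some $u\in H^1(D)$ with $\sigma_\eta G(u)\le E$.
\end{enumerate}
\end{theorem}

\subsection{Convergence of spectra and clusters: the normalized cases}

The matrices $\mathcal N^{sym}_n=\mathcal D^{-1/2}\mathcal L_n\mathcal D^{-1/2}$ and
$\mathcal N^{rw}_n=\mathcal D^{-1}\mathcal L_n$ have the same eigenvalues
$\tau^{(n)}_1\le\dots\le\tau^{(n)}_n$. Let $\mathcal N^{sym}$ be the operator in
$L^2(\nu)$ with form $\overline G(w)=G(w/\sqrt\rho)$, and let $\mathcal N^{rw}$ be the
operator in $L^2(\rho\nu)$ with form $G$. These two operators share eigenvalues
$\tau_1\le\tau_2\le\cdots$.

In clustering with $\mathcal N^{sym}_n$, the embedding $U_n$ is replaced by
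$U_n/|U_n|$. In clustering with $\mathcal N^{rw}_n$, the eigenvectors have unit norm
in $L^2(\nu_n)$ and are orthogonal with respect to the weight $\mathcal D$. The
continuum clusterings are defined in the same way, with the weight $\rho$ in
place of $\mathcal D$.

\begin{theorem}[Normalized graph Laplacians]\label{thm:norm}
In the same setting, with probability one,
$2\tau^{(n)}_k/\eps_n^2\to(\sigma_\eta/\beta_\eta)\tau_k$ for all $k$. Moreover,
statements 2--4 of Theorem \ref{thm:main} hold for $\mathcal N^{sym}_n$ and
$\mathcal N^{sym}$, and statements 2 and 4 hold for $\mathcal N^{rw}_n$ and
$\mathcal N^{rw}$.
\end{theorem}

This recovers \cite[Theorem 1.5 and Corollary 1.7]{GS}, without the hypothesis
$\rho\in C^1(D)$ that is made there for the clusters of $\mathcal N^{sym}_n$.

\subsection{Discussion}\label{sec:discussion}

The proof in \cite{GS} rests on two substantial results. One is the estimate of
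\cite{GSinf} for the $\infty$-transportation distance between $\nu_n$ and $\nu$.
The other is the compactness and $\Gamma$-convergence of nonlocal energies on
Lipschitz domains \cite{P1,P2}, adapted to weights as in \cite{GStv}. M\"uller and
Penrose \cite{MP}, Caroccia, Chambolle and Slep\v{c}ev \cite{CCS}, and Calder and
Garc\'ia Trillos \cite{CG} showed that the first can be replaced by counting
points in small cells. The range \eqref{eq:eps} for $d=2$ comes from these
works. Inserting \cite[Lemma 3.1]{CCS} into \cite{GS} is the simplest earlier
route to the full theorem that we know. It still requires cells adapted to $D$,
a perturbed density, a transport map, and the nonlocal theory.

A second, quantitative line of work begins with Burago, Ivanov and Kurylev
\cite{BIK} and continues in \cite{GGHS,CG}, on closed manifolds. There a graph
function is first made piecewise constant and is then smoothed by a kernel
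$\psi$ with $\nabla\psi$ proportional to $-z\eta$. Green, Balakrishnan and
Tibshirani \cite{GBT} use this method on Lipschitz domains to bound eigenvalues
up to constants. Lu \cite{Lu} and Audet-Beaumont \cite{AB} obtain convergence
for smooth boundaries, with weights that are modified near the boundary. Cheng
and Wu \cite{CW} interpolate by the heat kernel, for Gaussian weights and larger
$\eps$. Divol \cite{Div} compares the graph spectrum with that of the nonlocal
operator on very general spaces. These papers give rates of convergence, which
we do not.

Several of our ingredients are borrowed. The choice of $\psi$ and its use with
the Cauchy--Schwarz inequality are from \cite{BIK,GGHS}, which are the closest
precedents. Our extension is the Nadaraya--Watson estimator, and extensions of
this type are applied to graph functions in \cite{CGL,GLV}. Upper bounds for
eigenvalues by concentration of the energy of test functions appear in
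\cite{CW}. Our treatment of $k$-means condenses arguments of \cite{Pol,CM,GS}.

The step we have not found in earlier work is Lemma \ref{lem:key} together with
its averaged form \eqref{eq:key}. We apply $\psi$ to the empirical measure itself
and measure differences from an arbitrary nearby vertex. No region of $D$ has to
be assigned to a vertex, and so no masses have to be matched. This removes the
cells, the transport map and the nonlocal theory together.

\subsection{Outline of the proof}

For $u\in L^2(\nu_n)$ we construct $v\in C^1(D)$ and $e\ge0$ such that
\[
|\nabla v|^2\le r_n\,e\quad\text{on }D,\qquad\int_De\,dx\le G_n(u).
\]
The factor $r_n(x)$ does not depend on $u$. It is an explicit expression in four
kernel averages of the sample at $x$, and it absorbs all the irregularity of the
sample, the density and the boundary. It is bounded on $D$, so Rellich's theorem
gives compactness. It converges almost everywhere, so dominated convergence
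gives the sharp constant. One extraction of subsequences then yields all four
statements of Theorem \ref{thm:main}.

We quote only textbook results, which are stated in Section \ref{sec:prelim}
along with the elementary lemmas we need. Theorems \ref{thm:energy} and
\ref{thm:main} are proved in Section \ref{sec:unnorm}, and Theorem \ref{thm:norm}
in Section \ref{sec:norm}.

\section{Preliminaries}\label{sec:prelim}

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We
always take $n$ large, so that in particular $\eps\le1$ and $\eps^{-d}\le n$. For a
polynomial $\varphi$, $\Lip(\varphi)$ is its Lipschitz constant on $D$. The
regularity of $\partial D$ enters only through three standard facts \cite{AF}.
\begin{itemize}
\item[(D1)] $|D\cap B(x,r)|\ge cr^d$ for $x\in D$ and $0<r\le1$, by the cone
condition.
\item[(D2)] The embedding $H^1(D)\subset L^2(D)$ is compact.
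\item[(D3)] Restrictions of functions in $C_c^\infty(\R^d)$ are dense in $H^1(D)$.
By the Weierstrass theorem in $C^1$, so are polynomials.
\end{itemize}
If $K\ge0$ is positive and continuous at $0$, then (D1) gives
\begin{equation}\label{eq:cone}
\eps^{-d}\int_DK\Big(\frac{y-x}\eps\Big)dy\ge c\qquad\text{for all }x\in D.
\end{equation}

\subsection{Convergence in $TL^2$}\label{sec:TL}

Almost surely $\nu_n$ converges weakly to $\nu$ \cite[Theorem 11.4.1]{Dud}. Fix
such a sample. By Skorokhod's theorem \cite[Theorem 11.7.2]{Dud}, an auxiliary
probability space $\Omega'$ carries random variables $X_n$ and $X$, with laws
$\nu_n$ and $\nu$, such that $X_n\to X$ almost surely.

\begin{lemma}\label{lem:TL}
Let $u_n\in L^2(\nu_n)$ and $u\in L^2(\nu)$. Along any subsequence, the following
are equivalent:
\begin{enumerate}
\item[(a)] $u_n\to u$ in $TL^2$;
\item[(b)] $\inf_\varphi\big(\|u-\varphi\|_\nu+\limsup_n\|u_n-\varphi\|_{\nu_n}\big)=0$,
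where $\varphi$ ranges over polynomials;
\item[(c)] $u_n(X_n)\to u(X)$ in $L^2(\Omega')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any coupling $\pi$ of $\nu_n$ and $\nu$,
\[
\|u_n-\varphi\|_{\nu_n}\le\|u_n(x)-u(y)\|_\pi+\|u-\varphi\|_\nu+\Lip(\varphi)\|x-y\|_\pi .
\]
Since polynomials are dense in $L^2(\nu)$, (a) implies (b). Since
$\varphi(X_n)\to\varphi(X)$ in $L^2(\Omega')$, (b) implies (c). Finally, the law of
$(X_n,X)$ is a coupling, so (c) implies (a).
\end{proof}

Condition (b) is the convergence of Kuwae and Shioya \cite{KS}, and (c) is a form
of a criterion in \cite{GStv}. By (c), limits in $TL^2$ are unique, linear
combinations and inner products pass to the limit, and the restrictions of a
polynomial converge to that polynomial.

\subsection{Kernel averages}

Bernstein's inequality \cite[Chapter 2]{BLM} concerns the mean of $N$ independent
centered variables that are bounded by $B$ in absolute value and have variance at
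most $s^2$. This mean exceeds $t$ in absolute value with probability at most
$2\exp(-Nt^2/(2s^2+2Bt/3))$.

\begin{lemma}\label{lem:conc}
Fix $A>0$. Call a Borel function $f$ on $D$ \emph{$n$-admissible} if
$|f|\le A\eps_n^{-d}$ and $\int|f|\,d\nu\le A$.
\begin{enumerate}
\item[(a)] If $\mathcal F_n$ is a deterministic set of $n^{O(1)}$ functions, all
$n$-admissible, then $\max_{f\in\mathcal F_n}|\int f\,d(\nu_n-\nu)|\to0$ almost surely.
\item[(b)] If $h_n$ is a deterministic Borel function on $D\times D$ and every
$h_n(x,\cdot)$ is $n$-admissible, then
$\max_{j\le n}|\int h_n(x_j,\cdot)\,d(\nu_n-\nu)|\to0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $B=2A\eps^{-d}$ and $s^2=A^2\eps^{-d}$. For one function, a deviation larger
than $t$ has probability at most $2\exp(-c(A,t)n\eps^d)$. By \eqref{eq:eps} this
decays faster than every power of $n$. A union bound and the Borel--Cantelli
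lemma give (a). For (b), condition on $x_j$ and apply the same bound to the mean
over the other $n-1$ points. That mean differs from
$\int h_n(x_j,\cdot)\,d\nu_n$ by at most $2A/(n\eps^d)$, which tends to zero.
\end{proof}

For a scalar, vector or matrix valued function $K$ on $\R^d$ we write
\[
[K]_n(x)=\frac1{n\eps^d}\sum_{i=1}^nK\Big(\frac{x_i-x}\eps\Big).
\]

\begin{lemma}\label{lem:kde}
Let $K$ be Lipschitz with compact support. Almost surely, $|[K]_n|\le C$ on $D$
for large $n$, and $[K]_n\to\rho\int K$ almost everywhere in $D$. If $K$ is scalar,
$K\ge0$ and $K(0)>0$, then also $[K]_n\ge c$ on $D$ for large $n$.
\end{lemma}

\begin{proof}
We may assume that $K$ is scalar. The expectation of $[K]_n(x)$ is
$\int K(z)\rho(x+\eps z)\,dz$. It is bounded by $M\int|K|$, and it converges to
$\rho(x)\int K$ at every Lebesgue point of $\rho$. Under the additional hypotheses
it is bounded below, by \eqref{eq:cone}. So it suffices to show that $[K]_n$ minus
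its expectation tends to zero uniformly on $D$. Lemma \ref{lem:conc}(a) gives this
on an $\eps^{d+2}$-net of $D$ with $O(n^{d+2})$ points. Both functions are
$C\eps^{-d-1}$-Lipschitz, so passing from the net to $D$ costs at most $C\eps$.
\end{proof}

\subsection{Stability of $k$-means}

\begin{lemma}\label{lem:kmeans}
Let $Y_n\to Y$ in $L^2(\Omega';\R^k)$, and suppose that the components of $Y$ are
linearly independent. Let $\z^n\in(\R^k)^k$ minimize
$\Phi_n(\z)=\|\dist(Y_n,\z)\|_{L^2(\Omega')}$, and let $\iota_n$ be the index of a
center of $\z^n$ nearest to $Y_n$. Then, along a subsequence, $\z^n$ converges to a
minimizer $\z$ of $\Phi(\z)=\|\dist(Y,\z)\|_{L^2(\Omega')}$. Moreover, almost surely
on $\Omega'$, there is a unique index $\iota$ of a center of $\z$ nearest to $Y$,
and $\iota_n=\iota$ for all large $n$ in the subsequence.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $Y$. Its support spans $\R^k$, so it has at least $k$
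points. Since $|\Phi_n-\Phi|\le\|Y_n-Y\|_{L^2(\Omega')}$, we have
$\Phi(\z^n)\to\inf\Phi$. Pass to a subsequence along which $Y_n\to Y$ almost surely
and each $z^n_i$ either converges or tends to infinity. Let $Z$ be the set of
finite limits. Then $\dist(y,\z^n)\to\dist(y,Z)$ for all $y$, and Fatou's lemma gives
$\Phi(Z)\le\inf\Phi$. In particular $Z\ne\emptyset$. If $Z$ had fewer than $k$ points,
adding a point of $\supp\mu\setminus Z$ would bring $\Phi$ below its infimum. Hence
$\z^n$ converges to a minimizer $\z$ with distinct entries.

Let $R_1,\dots,R_k$ be the closed Voronoi cells of $\z$, and let $(Q_l)$ be a Borel
partition of $\R^k$ with $Q_l\subset R_l$. The function
$\z'\mapsto\sum_l\int_{Q_l}|y-z_l'|^2d\mu$ dominates $\Phi^2$ and agrees with it at
$\z$. It is therefore minimal at $\z$, and so $\int_{Q_i}(y-z_i)\,d\mu=0$. For
$j\ne i$, there is such a partition with $Q_i=R_i$ and another with
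$Q_i=R_i\setminus R_j$. Hence $\int_{R_i\cap R_j}(y-z_i)\,d\mu=0$. Exchanging $i$ and
$j$ and subtracting gives $(z_i-z_j)\mu(R_i\cap R_j)=0$. Thus $Y$ almost surely has
a unique nearest center. The last claim follows from $Y_n\to Y$ and $\z^n\to\z$.
\end{proof}

\subsection{The spectrum of $\mathcal L$}\label{sec:spec}

By (D2), $\mathcal L$ has compact resolvent. Hence \cite[Chapter 4]{Dav} it has an
orthonormal basis of eigenfunctions $f_i$ with $\lambda_i\to\infty$, and
\begin{equation}\label{eq:spec}
G(u)=\sum_i\lambda_i\langle u,f_i\rangle_\nu^2,\qquad
\lambda_k=\min_{\substack{P\subset H^1(D)\\ \dim P=k}}\ \max_{u\in P,\ \|u\|_\nu=1}G(u).
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $u_1,\dots,u_k\in H^1(D)$ be orthonormal in $L^2(\nu)$, with
$G(u_j)\le\lambda_j$ for all $j$. Then each $u_j$ is an eigenfunction for $\lambda_j$.
\end{lemma}

\begin{proof}
Suppose this is known for $u_1,\dots,u_{j-1}$. By counting dimensions, their span
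contains every eigenspace with eigenvalue below $\lambda_j$. So $u_j$ is orthogonal
to these eigenspaces, and all terms of
\[
\sum_i(\lambda_i-\lambda_j)\langle u_j,f_i\rangle_\nu^2=G(u_j)-\lambda_j\le0
\]
are nonnegative. Hence they all vanish.
\end{proof}

\section{Spectral convergence of unnormalized graph Laplacians}\label{sec:unnorm}

We begin with Theorem \ref{thm:energy}. For $u\in L^2(\nu_n)$, we distribute the
energy among the vertices:
\begin{equation}\label{eq:ej}
G_n(u)=\frac1n\sum_je_j,\qquad
e_j=\frac1{n\eps^d}\sum_i\eta\Big(\frac{x_i-x_j}\eps\Big)
\Big(\frac{u(x_i)-u(x_j)}\eps\Big)^2 .
\end{equation}

\subsection{The gradient bound}\label{sec:key}

Fix $\delta\in\{1,\frac12,\frac13,\dots\}$ with $\bm\eta(2\delta)>0$. By (K1), this
holds for all small $\delta$. Define
\[
\bm\zeta(t)=\frac{(1-\delta t)_+}{\delta}\int_{t+\delta}^{t+2\delta}\bm\eta(s)\,ds,\qquad
\zeta(z)=\bm\zeta(|z|),\qquad\psi(z)=\int_{|z|}^\infty t\,\bm\zeta(t)\,dt .
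\]
The profile $\bm\zeta$ is Lipschitz, non-increasing, positive at $0$, and zero
beyond $1/\delta$. Thus $\psi\in C_c^1(\R^d)$, $\psi(0)>0$, and
\begin{equation}\label{eq:psi}
\bm\zeta(t)\le\bm\eta(t+\delta),\qquad\nabla\psi(z)=-z\,\zeta(z),\qquad
0\le\psi\le\delta^{-2}\zeta .
\end{equation}
As $\delta\to0$, we have $\zeta\le\eta$ and $\zeta\to\eta$ almost everywhere.
Integration by parts and dominated convergence give
\begin{equation}\label{eq:sigma}
\sigma_\delta:=\int\psi\,dz=\int z_1^2\,\zeta\,dz\longrightarrow\sigma_\eta .
\end{equation}
Also fix a radial Lipschitz function $\kappa\ge0$, supported in $B(0,\delta)$, with
$\kappa(0)>0$ and $\int\kappa=1$. Constants may now depend on $\delta$.

Consider the four kernel averages
\[
p=[\kappa]_n,\qquad\theta=[\psi]_n,\qquad b=[z\,\zeta]_n,\qquad S=[z\otimes z\,\zeta]_n .
\]
By Lemma \ref{lem:kde}, the following holds almost surely, simultaneously for the
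countably many values of $\delta$. For large $n$, all four averages are bounded by
$C$ on $D$, and $p,\theta\ge c$ on $D$. They converge almost everywhere to $\rho$,
$\sigma_\delta\rho$, $0$ and $\sigma_\delta\rho\,\mathrm{Id}$, respectively. With
$\|S\|$ denoting the operator norm, set
\[
r_n=\frac1{p\,\theta^2}\Big(\|S\|^{1/2}+\frac{|b|}{\delta\sqrt\theta}\Big)^2 .
\]
It follows that
\begin{equation}\label{eq:rn}
r_n\le C\ \text{ on }D,\qquad
r_n\to\frac1{\sigma_\delta\rho^2}\ \text{ almost everywhere in }D.
\end{equation}

We extend $u\in L^2(\nu_n)$ to the function $v\in C^1(D)$ given by
\begin{equation}\label{eq:ext}
v(x)=\frac{\sum_i\psi((x_i-x)/\eps)\,u(x_i)}{\sum_i\psi((x_i-x)/\eps)} .
\end{equation}

\begin{lemma}\label{lem:key}
If $x\in D$ and $|x-x_j|\le\delta\eps$, then
\[
|v(x)-u(x_j)|^2\le\frac{\eps^2e_j}{\delta^2\theta(x)},\qquad
|\nabla v(x)|^2\le p(x)\,r_n(x)\,e_j .
\]
\end{lemma}

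\begin{proof}
Put $z_i=(x_i-x)/\eps$ and $w_i=(u(x_i)-u(x_j))/\eps$, and write $\sum'$ for
$\frac1{n\eps^d}\sum_i$. Since $|x_i-x_j|/\eps\le|z_i|+\delta$, (K2) and
\eqref{eq:psi} give $\zeta(z_i)\le\eta((x_i-x_j)/\eps)$. Hence
\[
{\sum}'\zeta(z_i)\,w_i^2\le e_j .
\]
By the Cauchy--Schwarz inequality and the bound $\psi\le\delta^{-2}\zeta$,
\begin{equation}\label{eq:value}
\frac{|v(x)-u(x_j)|}\eps=\frac1\theta\Big|{\sum}'\psi(z_i)\,w_i\Big|
\le\frac{\sqrt{e_j}}{\delta\sqrt\theta}.
\end{equation}
This is the first claim. Next, $\nabla_x[\psi(z_i)]=\eps^{-1}\zeta(z_i)z_i$.
Differentiating the identity $\sum'\psi(z_i)(u(x_i)-v(x))=0$ therefore gives
\[
\theta\,\nabla v(x)={\sum}'\zeta(z_i)\,z_i\,\frac{u(x_i)-v(x)}\eps
={\sum}'\zeta(z_i)\,z_i\,w_i-b\,\frac{v(x)-u(x_j)}\eps .
\]
For any unit vector $\xi$, the Cauchy--Schwarz inequality gives
$|\sum'\zeta(z_i)(\xi\cdot z_i)w_i|\le(\xi\cdot S\xi)^{1/2}\sqrt{e_j}$. Together with
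\eqref{eq:value}, this yields
\[
\theta\,|\nabla v(x)|\le\Big(\|S\|^{1/2}+\frac{|b|}{\delta\sqrt\theta}\Big)\sqrt{e_j},
\]
which is the second claim.
\end{proof}

We now average over the vertex $x_j$. Let $\kappa_j(x)=\eps^{-d}\kappa((x_j-x)/\eps)$.
Lemma \ref{lem:key} applies wherever $\kappa_j(x)\ne0$. Moreover
$\frac1n\sum_j\kappa_j=p$, and $c\le\int_D\kappa_j\,dx\le1$ by \eqref{eq:cone}. Multiply
the gradient bound by $\kappa_j(x)/n$, sum over $j$, and divide by $p(x)$. The
result is
\begin{equation}\label{eq:key}
|\nabla v|^2\le r_n\,e\ \text{ on }D,\quad\text{where}\quad
e=\frac1n\sum_je_j\kappa_j\quad\text{satisfies}\quad\int_De\,dx\le G_n(u).
\end{equation}

The same averaging compares the values of $u$ and $v$. Consider the measure
$\gamma=\frac1n\sum_j\kappa_j(x)\,dx\otimes\delta_{x_j}(dy)$ on $D\times D$. Its first
marginal $p\,dx$ lies between $c\nu$ and $C\nu$, and its second marginal lies
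between $c\nu_n$ and $\nu_n$. On its support $|x-y|\le\eps$. The first bound of
Lemma \ref{lem:key} gives $\|v(x)-u(y)\|_\gamma\le C\eps\,G_n(u)^{1/2}$. By the
triangle inequality in $L^2(\gamma)$,
\begin{align}
\|v\|_\nu&\le C\big(\|u\|_{\nu_n}+\eps\,G_n(u)^{1/2}\big),\label{eq:L2a}\\
\|u-\varphi\|_{\nu_n}&\le C\big(\|v-\varphi\|_\nu+\eps\,G_n(u)^{1/2}+\eps\Lip(\varphi)\big)
\label{eq:L2b}
\end{align}
for every polynomial $\varphi$, with $C$ independent of $u$ and $\varphi$.

\subsection{Convergence of the energies}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
\textbf{Polynomials.} Fix a polynomial $\varphi$ and put
\[
h_n(x,y)=\eps^{-d-2}\,\eta\Big(\frac{y-x}\eps\Big)\big(\varphi(y)-\varphi(x)\big)^2,\qquad
g_n(x)=\int h_n(x,y)\,d\nu(y).
\]
By (K2), $t^{d+2}\bm\eta(t)\le(d+2)\int_0^t\bm\eta(s)s^{d+1}ds$. Hence $t^2\bm\eta(t)$ is
bounded, and $0\le h_n\le C\eps^{-d}$ on $D\times D$. By (K3), $g_n\le C$ on $D$. Apply
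Lemma \ref{lem:conc}(b) to $h_n$ and then Lemma \ref{lem:conc}(a) to $g_n$. Almost
surely,
\[
G_n(\varphi)=\iint h_n\,d\nu_n\,d\nu_n=\int g_n\,d\nu_n+o(1)=\int g_n\,d\nu+o(1).
\]
Substituting $y=x+\eps z$ gives
\[
\int g_n\,d\nu=\int_{\R^d}\eta(z)\int_D
\Big(\frac{\varphi(x+\eps z)-\varphi(x)}\eps\Big)^2\rho(x)\rho(x+\eps z)\,dx\,dz .
\]
The inner integral is at most $M\Lip(\varphi)^2|z|^2$. For fixed $z$ it tends to
$\int_D(z\cdot\nabla\varphi)^2\rho^2dx$, because the difference quotient converges
uniformly on $D$ and $\rho(\cdot+\eps z)\to\rho$ in $L^1$. By dominated convergence and
radial symmetry, $G_n(\varphi)\to\sigma_\eta G(\varphi)$. Almost surely this holds for
all polynomials with rational coefficients. By polarization it then holds for
all polynomials.

\textbf{Compactness.} Let $u_n$ be as in (ii). Fix $\delta$, and let $v_n$ be the
extension \eqref{eq:ext} of $u_n$. By \eqref{eq:rn}, \eqref{eq:key} and \eqref{eq:L2a},
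the $v_n$ are bounded in $H^1(D)$. By (D2), a subsequence converges to some $u$,
weakly in $H^1(D)$ and strongly in $L^2(\nu)$. Along it, \eqref{eq:L2b} gives
$\limsup\|u_n-\varphi\|_{\nu_n}\le C\|u-\varphi\|_\nu$ for every polynomial $\varphi$.
Hence $u_n\to u$ in $TL^2$ by Lemma \ref{lem:TL}.

\textbf{Lower bound.} By \eqref{eq:key} and the Cauchy--Schwarz inequality,
\[
\int_D\rho^2\,\nabla u\cdot\nabla v_n\,dx
\le\Big(\int_Dr_n\,\rho^4|\nabla u|^2dx\Big)^{1/2}G_n(u_n)^{1/2}.
\]
The left side tends to $G(u)$. By \eqref{eq:rn} and dominated convergence, the
integral on the right tends to $G(u)/\sigma_\delta$. Hence $\sigma_\delta G(u)\le E$.
We can repeat the argument with any smaller $\delta$, starting from the subsequence
already found. It produces the same $u$, since $TL^2$ limits are unique. By
\eqref{eq:sigma}, $\sigma_\eta G(u)\le E$.
\end{proof}

The rest of the proof of Theorem \ref{thm:main} is deterministic. Fix a sample for
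which $\nu_n$ converges weakly to $\nu$ and Theorem \ref{thm:energy} holds.

\subsection{Convergence of eigenvalues and eigenvectors}\label{sec:eig}

For each $n$, let $u^n_1,\dots,u^n_n$ be any orthonormal basis of $L^2(\nu_n)$ with
$\mathcal L_nu^n_j=\lambda^{(n)}_ju^n_j$. Put
$\ell^n_j=G_n(u^n_j)=2\lambda^{(n)}_j/(n\eps^2)$.

\begin{proposition}\label{prop:extract}
Let $k\in\N$. Every subsequence has a further subsequence along which
\[
\ell^n_j\to\sigma_\eta\lambda_j\quad\text{and}\quad u^n_j\to u_j\ \text{in }TL^2
\qquad(j=1,\dots,k),
\]
where $u_1,\dots,u_k$ are orthonormal eigenfunctions of $\mathcal L$ for
$\lambda_1,\dots,\lambda_k$.
\end{proposition}

\begin{proof}
Let $t>0$. By \eqref{eq:spec} and (D3), there is a $j$-dimensional space $P$ of
polynomials on which $G\le(\lambda_j+t)\|\cdot\|_\nu^2$. On $P$, the quadratic forms
$\|\cdot\|_{\nu_n}^2$ and $G_n$ converge to $\|\cdot\|_\nu^2$ and $\sigma_\eta G$. The
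convergence is uniform on the unit sphere, since $P$ has finite dimension. In
particular, the restriction of $P$ to the sample is $j$-dimensional for large $n$.
The min-max principle for $\mathcal L_n$ gives
$\limsup_n\ell^n_j\le\sigma_\eta(\lambda_j+t)$, and $t$ is arbitrary.

We may therefore pass to a subsequence along which
$\ell^n_j\to\ell_j\le\sigma_\eta\lambda_j$ for all $j\le k$. By Theorem
\ref{thm:energy}(ii), we may also assume that $u^n_j\to u_j$ in $TL^2$, with
\[
\sigma_\eta G(u_j)\le\ell_j\le\sigma_\eta\lambda_j .
\]
The $u_j$ are orthonormal by Lemma \ref{lem:TL}. By Lemma \ref{lem:rigid}, each $u_j$
is an eigenfunction for $\lambda_j$. Thus $G(u_j)=\lambda_j$, which forces
$\ell_j=\sigma_\eta\lambda_j$.
\end{proof}

Statement 1 of Theorem \ref{thm:main} follows at once. So does statement 2, because
any unit eigenvector for $\lambda^{(n)}_k$ is the $k$-th vector of some basis of the
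kind considered here.

\subsection{Convergence of eigenprojections}\label{sec:proj}

Let $v_n\to v$ in $TL^2$ along a subsequence. By statement 1, for large $n$ the
eigenvalues $\lambda^{(n)}_j$ with $j\in I_\lambda$ differ from those with
$j\notin I_\lambda$. Along any further subsequence given by Proposition
\ref{prop:extract} with $k=\max I_\lambda$, Lemma \ref{lem:TL} shows that
\[
\Proj^{(n)}_\lambda v_n=\sum_{j\in I_\lambda}\langle v_n,u^n_j\rangle_{\nu_n}u^n_j
\longrightarrow\sum_{j\in I_\lambda}\langle v,u_j\rangle_\nu\,u_j=\Proj_\lambda v
\quad\text{in }TL^2 .
\]
The limit does not depend on the further subsequence, so statement 3 follows.

\subsection{Convergence of the clusters}\label{sec:clusters}

Let $U_n=(u^n_1,\dots,u^n_k)$ be the embedding that defines the clusters $A^n_i$.
Given a subsequence, refine it by Proposition \ref{prop:extract} and set
$U=(u_1,\dots,u_k)$. By Lemma \ref{lem:TL}, $Y_n=U_n(X_n)$ converges in $L^2(\Omega')$
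to $Y=U(X)$, whose components are orthonormal. Apply Lemma \ref{lem:kmeans}, with
$\iota_n$ the index of the cluster that contains $X_n$. The limiting centers define
a spectral clustering $(A_1,\dots,A_k)$ of $\nu$, and $X\in A_\iota$ almost surely. For
every bounded continuous $f$, dominated convergence on $\Omega'$ gives, along the
resulting subsequence,
\[
\int_{A^n_i}f\,d\nu_n=\mathbb E\big[f(X_n)\mathbf 1_{\{\iota_n=i\}}\big]
\longrightarrow\mathbb E\big[f(X)\mathbf 1_{\{\iota=i\}}\big]=\int_{A_i}f\,d\nu .
\]
So every subsequence has a further subsequence along which the clusters converge
to a spectral clustering of $\nu$. This is statement 4, and Theorem \ref{thm:main}
is proved. \qed

The same argument applies if the constant eigenvector is discarded and the indices
$2,\dots,k+1$ are used in both embeddings.

\section{Spectral convergence of normalized graph Laplacians}\label{sec:norm}

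The only new input is the convergence of the degrees. Put
$\omega_n(x_j)=\mathcal D_{jj}/(n\beta_\eta)$.

\begin{lemma}\label{lem:deg}
Almost surely, $c\le\omega_n\le C$ for large $n$, and along any subsequence $u_n\to u$
in $TL^2$ if and only if $\sqrt{\omega_n}\,u_n\to\sqrt\rho\,u$ in $TL^2$.
\end{lemma}

\begin{proof}
Let $\rho_n(x)=\beta_\eta^{-1}\int\eta(z)\rho(x+\eps z)\,dz$. Then $\rho_n\to\rho$ in
$L^2(\nu)$, and $c\le\rho_n\le M$ on $D$ by \eqref{eq:cone}. Lemma \ref{lem:conc}(b)
gives $\max_j|\omega_n(x_j)-\rho_n(x_j)|\to0$, which proves the bounds on $\omega_n$.
Next apply Lemma \ref{lem:conc}(a) to $(\rho_n-\varphi)^2$, for each polynomial
$\varphi$ with rational coefficients. We obtain
$\|\omega_n-\varphi\|_{\nu_n}\to\|\rho-\varphi\|_\nu$, so $\omega_n(X_n)\to\rho(X)$ in
$L^2(\Omega')$ by Lemma \ref{lem:TL}. The variables $\omega_n(X_n)^{\pm1/2}$ are
therefore uniformly bounded and converge in probability to $\rho(X)^{\pm1/2}$. The
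equivalence now follows from Lemma \ref{lem:TL}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
By \eqref{eq:Gn},
\[
\overline G_n(w):=G_n\big(w/\sqrt{\omega_n}\big)
=\frac{2\beta_\eta}{\eps^2}\langle\mathcal N^{sym}_nw,w\rangle_{\nu_n}.
\]
By Lemma \ref{lem:deg}, Theorem \ref{thm:energy}(ii) holds for $\overline G_n$ and
$\overline G$, with limits in the form domain $\sqrt\rho\,H^1(D)$. In place of (i) we
have, for every polynomial $\varphi$,
\[
\sqrt{\omega_n}\,\varphi\to\sqrt\rho\,\varphi\ \text{ in }TL^2,\qquad
\overline G_n(\sqrt{\omega_n}\,\varphi)\to\sigma_\eta\overline G(\sqrt\rho\,\varphi).
\]
The functions $\sqrt\rho\,\varphi$ are dense in the form domain. That domain embeds
compactly in $L^2(\nu)$, so Subsection \ref{sec:spec} applies to $\overline G$.
Subsections \ref{sec:eig} and \ref{sec:proj} use nothing else, once the test space
$P$ is replaced by $\sqrt{\omega_n}\,P$. They give
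$2\beta_\eta\tau^{(n)}_k/\eps^2\to\sigma_\eta\tau_k$, as well as Proposition
\ref{prop:extract} and statements 2 and 3 for $\mathcal N^{sym}_n$.

Since $D$ is connected, $\tau_2>0$, and hence $\tau^{(n)}_2>0$ for large $n$. The first
eigenfunction and the first eigenvector are thus nonzero multiples of $\sqrt\rho$
and $\sqrt{\omega_n}$. In the notation of Subsection \ref{sec:clusters}, $Y$ and $Y_n$
therefore do not vanish, and $Y_n/|Y_n|\to Y/|Y|$ in $L^2(\Omega')$ by bounded
convergence. The components of $Y/|Y|$ are linearly independent, because those of
$Y$ are. Lemma \ref{lem:kmeans} gives statement 4 as before.

Finally, division by $\sqrt{\omega_n}$ takes orthogonal eigenvectors of
$\mathcal N^{sym}_n$ bijectively to $\mathcal D$-orthogonal eigenvectors of
$\mathcal N^{rw}_n$. Division by $\sqrt\rho$ does the same in the continuum. By Lemma
\ref{lem:deg} these operations preserve $TL^2$ convergence. So does rescaling to
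unit norm, since the norms converge to nonzero limits. This gives statement 2 for
$\mathcal N^{rw}_n$. The limiting eigenfunctions are linearly independent, so
Subsection \ref{sec:clusters} gives statement 4.
\end{proof}

\end{document}
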